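# Best Arm Identification in Linear Bandits via a Penalized Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Tao, Blanco and Zhou that the best arm of a $d$-dimensional linear bandit can be found with a number of samples governed by the gaps of the top $d$ arms. We first choose the arms to pull by maximizing a determinant that is discounted by a fixed factor per pull. Appending one pull bounds the variance of least squares, and deleting one pull bounds the number of samples. A single elimination loop then yields the theorem, with explicit constants. The proof is self-contained and uses no continuous design, equivalence theorem, rounding procedure or robust mean estimator. We finally give a polynomial-time version.

## 1. Introduction

In a *pure exploration* bandit problem, a learner samples noisy arms in order to name the best one, and is judged by the number of samples it takes. In a *linear bandit*, the means are a linear function of known $d$-dimensional attribute vectors. One pull is therefore informative about many arms, and the cost can be much smaller than the number of arms suggests. This paper gives a short proof of the bound of this kind due to Tao et al. (2018).

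**Problem formulation.** The input is a set $\mathcal X$ of $N$ arms, identified with vectors that span $\mathbb R^d$, where $N\ge d\ge 2$. Pulling $x$ returns $x^{\mathrm T}\theta$ plus independent $\kappa$-subgaussian noise, and $\theta$ is unknown. As in (Tao et al., 2018), $\|x\|_2\le1$ for every arm, $\|\theta\|_2\le L$, and the best arm $x^*$ is unique. The *gap* of $x$ is $(x^*-x)^{\mathrm T}\theta$, and $0<\Delta_2\le\dots\le\Delta_N$ are the gaps of the suboptimal arms. Given $\delta\in(0,1)$, the learner must output $x^*$ with probability at least $1-\delta$.

**Previous results.** Soare et al. (2014) connected the problem to experiment design, and their sample complexity contains an additive $d^2$ term. Tao et al. (2018) removed this term. Their main result (Theorem 22) is an algorithm that, with probability at least $1-\delta$, outputs $x^*$ after

$$O\left(\sum_{i=2}^d\frac{c_0}{\Delta_i^2}\left(\ln\delta^{-1}+\ln N+\ln\ln\Delta_i^{-1}\right)\right)\tag{1}$$

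pulls, where $c_0=\max\{4L^2,3\kappa^2,3\}$. As usual, negative values of $\ln\ln$ are read as $0$.

The difficulty is to estimate all the means to accuracy $\epsilon$ with a number of pulls linear in the dimension. The routes to (1) that we know in the best-arm literature start from a probability distribution on the arms, whose quality is guaranteed by the equivalence theorem of Kiefer & Wolfowitz (1960). They then pass to finitely many pulls in one of three ways.

- Tao et al. (2018) sample from the distribution and use an inverse propensity estimator. The randomness of the design requires a Bernstein bound and a multiplicative Chernoff bound, in addition to the tail bound for the noise.
- Camilleri et al. (2021) also sample, but apply a robust mean estimator such as Catoni's. This is the shortest of these routes. It still rests on the equivalence theorem and on a deviation theorem for robust means.
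- One can round the distribution, as in (Fiez et al., 2019). Avoiding a $d^2$ overhead then takes the rounding theorem of Allen-Zhu et al. (2017) or the small-support designs of Todd (2016).

**Our contribution and techniques.** We prove (1) without forming a distribution on the arms, so both stages disappear. Among all finite lists of arms $y_1,\dots,y_m$, of any length, we pull one that maximizes

$$\left(\frac{n}{n+1}\right)^{m}\det\left(\sum_{j=1}^m y_jy_j^{\mathrm T}\right),$$

where $n$ is the desired precision. Appending an arm cannot help, so every mean is estimated as accurately as if its arm had been pulled $n$ times. Deleting an arm cannot help either, so $m\le d(n+1)$. Ordinary least squares and one subgaussian tail bound finish the estimation step. One elimination loop then replaces the two nested loops of Tao et al. (2018).

The proof of (1) runs from Section 2 through Section 4.2 and invokes none of the results cited here. Our explicit bound (Theorem 6) does not involve $L$. We use a different algorithm from Tao et al., so their lemmas on the randomized estimator are bypassed rather than reproved.

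### 1.1. Related Work

**Relation to optimal experiment designs.** Small exploration sets appear in adversarial bandits as barycentric spanners (Awerbuch & Kleinberg, 2008), which are obtained by maximizing a determinant, and as volumetric spanners (Hazan et al., 2014).

The work closest to our key lemma concerns designs of a *fixed* size $m$ whose determinant cannot be improved by exchanging a vector. These have prediction variance at most $d/(m-d+1)$; see (Madan et al., 2019) and (Bhaskara et al., 2023, Lemma 3.4), and for subsets (de Hoog & Mattheij, 2007) and (Mikhalev & Oseledets, 2018, Theorem 4.2). That inequality already implies that lists as in Lemma 4 exist, and we claim no new design bound. Osinsky & Kozyrev (2026) give a short proof of it by splitting an exchange into an addition followed by a deletion, using the same two identities as we do.

Our penalty is a discrete analogue of the Lagrange multiplier in continuous $D$-optimal design. It turns the exchange into two separate one-line comparisons at the same matrix. This is a small saving. The larger one comes from using such an exact design to prove (1), which we have not seen done.

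**Relation to the ordinary top-arm identification problem.** Discarding arms in rounds and charging the cost to the survivors is classical (Even-Dar et al., 2006). Working in the span of the survivors, so that only $d$ gaps matter, is the idea of Tao et al. (2018). Yang & Tan (2022) use it in the fixed-budget setting.

**Regret minimization for linear bandits.** Our loop is standard phased elimination (Lattimore & Szepesvári, 2020, Chapter 22). The textbook version, also used by Wang (2026), rounds a Kiefer–Wolfowitz design at a cost of order $d^2$ per phase. This is the step we replace.

## 2. Preliminaries

Rewards, noise terms and estimates are set in bold. We need one fact from probability and one from linear algebra.

**Definition 1** (Subgaussian Random Variable)**.** *For $\kappa>0$, we call $\boldsymbol\eta$ $\kappa$-subgaussian if $\mathrm E[e^{t\boldsymbol\eta}]\le e^{\kappa^2t^2/2}$ for all real $t$.*

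**Proposition 2** (Tail Bound)**.** *Let $\boldsymbol\eta_1,\dots,\boldsymbol\eta_m$ be independent and $\kappa$-subgaussian, and let $a_1,\dots,a_m$ be constants with $\sum_j a_j^2\le 1/n$. Then for $\epsilon>0$,*
$$\Pr\Big[\Big|\sum_j a_j\boldsymbol\eta_j\Big|>\epsilon\Big]\le2e^{-n\epsilon^2/(2\kappa^2)}.$$

*Proof.* By independence and Markov's inequality, each of the two tails is at most $e^{\kappa^2t^2/(2n)-t\epsilon}$ for every $t>0$. Take $t=n\epsilon/\kappa^2$. □

**Proposition 3** (Rank-one Identities)**.** *Suppose the $k\times k$ matrix $A=\sum_{j=1}^m y_jy_j^{\mathrm T}$ is invertible, and write $\tau(x)=x^{\mathrm T}A^{-1}x$. Then*
$$\det(A\pm xx^{\mathrm T})=(1\pm\tau(x))\det A\qquad\text{and}\qquad\sum_{j=1}^m\tau(y_j)=k.$$

*Proof.* The matrix $A^{-1}xx^{\mathrm T}$ has rank at most one and trace $\tau(x)$, so $\det(I\pm A^{-1}xx^{\mathrm T})=1\pm\tau(x)$. Summing these traces over $x=y_1,\dots,y_m$ gives $\operatorname{tr}(A^{-1}A)=k$. □

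## 3. Main Theorem on the Estimator

### 3.1. The Estimator

Fix $S\subseteq\mathcal X$ and a real number $n>0$, and let $k=\dim\operatorname{span}(S)$. We work in orthonormal coordinates on $\operatorname{span}(S)$ and replace $\theta$ by its orthogonal projection, which changes no mean in $S$. If $k=0$, these means are all zero and we return the estimate $0$ without pulling. Assume now that $k\ge1$.

For a finite list $B=(y_1,\dots,y_m)$ of arms in $S$, with repetitions allowed, define

$$A_B=\sum_{j=1}^m y_jy_j^{\mathrm T},\qquad \Phi_n(B)=\left(\frac n{n+1}\right)^m\det A_B.\tag{2}$$

A basis has $\Phi_n>0$. Since $\det A_B=O(m^k)$, the value $\Phi_n(B)$ tends to $0$ uniformly as $m\to\infty$. There are finitely many lists of each length, so $\Phi_n$ attains a positive maximum.

Let $B$ be a maximizer, so that $A=A_B$ is invertible. We pull $y_1,\dots,y_m$, observe the rewards $\boldsymbol w_j=y_j^{\mathrm T}\theta+\boldsymbol\eta_j$, and form the least squares estimate

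$$\widehat{\boldsymbol\theta}=A^{-1}\sum_{j=1}^m\boldsymbol w_jy_j.\tag{3}$$

### 3.2. The Key Lemma

**Lemma 4.** *Every maximizer of $\Phi_n$ satisfies (i) $\tau(x)\le1/n$ for all $x\in S$; and (ii) $m\le k(n+1)$.*

*Proof.* Neither appending $x\in S$ nor deleting $y_j$ increases $\Phi_n$. By Proposition 3, this means

$$\frac n{n+1}\big(1+\tau(x)\big)\le1\qquad\text{and}\qquad\frac{n+1}n\big(1-\tau(y_j)\big)\le1.$$

The first inequality is (i). The second says that $\tau(y_j)\ge1/(n+1)$, and summing over $j$ gives $k\ge m/(n+1)$. □

### 3.3. Error Bounds for Every Arm

**Theorem 5.** *Let $\epsilon>0$, $\delta\in(0,1)$ and $n=2\kappa^2\epsilon^{-2}\ln(2N/\delta)$. The estimator (3) uses at most $k(n+1)$ pulls, and with probability at least $1-\delta$,*
$$|x^{\mathrm T}(\widehat{\boldsymbol\theta}-\theta)|\le\epsilon\quad\text{for all }x\in S.$$

*Proof.* Lemma 4(ii) bounds the number of pulls. For $x\in S$, we have $x^{\mathrm T}(\widehat{\boldsymbol\theta}-\theta)=\sum_ja_j\boldsymbol\eta_j$ with the nonrandom coefficients $a_j=x^{\mathrm T}A^{-1}y_j$. By Lemma 4(i),

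$$\sum_ja_j^2=x^{\mathrm T}A^{-1}AA^{-1}x=\tau(x)\le1/n.$$

By Proposition 2, the error at $x$ exceeds $\epsilon$ with probability at most $\delta/N$. A union bound over $S$ completes the proof. □

## 4. Algorithms

### 4.1. The Estimator for $\theta$

Algorithm 1 records the procedure analyzed in Theorem 5.

> **Algorithm 1** $\mathrm{DetEst}(S,\epsilon,\delta)$
>
> **Input:** Arms $S\subseteq\mathcal X$, accuracy $\epsilon$, and failure probability $\delta$.
> 1. Set $n\leftarrow2\kappa^2\epsilon^{-2}\ln(2N/\delta)$.
> 2. Choose a list $B$ of arms in $S$ that maximizes $\Phi_n$, and pull each entry once.
>
> **Output:** The estimate (3), viewed as a vector in $\operatorname{span}(S)\subseteq\mathbb R^d$.

### 4.2. Fully Data-dependent Algorithm

Algorithm 2 halves the error tolerance in each round and drops the arms that are visibly suboptimal. The parameter $D>0$ only sets the initial tolerance, and the algorithm is correct for every choice of it. We obtain (1) with $D=1$.

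> **Algorithm 2** $\mathrm{DetElim}(\mathcal X,\delta,D)$
>
> **Input:** Arms $\mathcal X$, failure probability $\delta$, and scale $D$.
>
> Set $S_1\leftarrow\mathcal X$. For $r=1,2,\dots$, as long as $|S_r|>1$:
> 1. Set $\epsilon_r\leftarrow D2^{-r-2}$ and $\delta_r\leftarrow\delta/(2r^2)$.
> 2. Compute $\widehat{\boldsymbol\theta}_r\leftarrow\mathrm{DetEst}(S_r,\epsilon_r,\delta_r)$ from fresh pulls.
> 3. Set $S_{r+1}\leftarrow\{x\in S_r:(z-x)^{\mathrm T}\widehat{\boldsymbol\theta}_r\le2\epsilon_r\text{ for all }z\in S_r\}$.
>
> **Output:** The remaining arm.

**Theorem 6.** *Let $g_i=\min\{\Delta_i,D\}$ and $R_i=\log_2(2D/g_i)$. With probability at least $1-\delta$, (i) $\mathrm{DetElim}(\mathcal X,\delta,D)$ outputs $x^*$; and (ii) its number of pulls is at most*

$$2\sum_{i=2}^d\left(R_i+\frac{171\,\kappa^2}{g_i^2}\ln\frac{4NR_i^2}{\delta}\right).\tag{4}$$

*Proof.* Apply Theorem 5 to each round, conditionally on the earlier rounds. Since $\sum_r\delta_r<\delta$, with probability at least $1-\delta$ every executed round $r$ estimates all the means in $S_r$ to within $\epsilon_r$. We argue on this event.

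(i) If $x^*\in S_r$, then $(z-x^*)^{\mathrm T}\widehat{\boldsymbol\theta}_r\le(z-x^*)^{\mathrm T}\theta+2\epsilon_r\le2\epsilon_r$ for all $z\in S_r$. Hence $x^*$ is never dropped. Comparing with $x^*$, every $x\in S_{r+1}$ has gap

$$(x^*-x)^{\mathrm T}\theta\le(x^*-x)^{\mathrm T}\widehat{\boldsymbol\theta}_r+2\epsilon_r\le4\epsilon_r=D2^{-r}.$$

Any $i\ge2$ arms include one with gap at least $\Delta_i$. Therefore

$$|S_r|\ge i\quad\Longrightarrow\quad g_i\le D2^{1-r}\quad\Longleftrightarrow\quad r\le R_i,\tag{5}$$

where the case $r=1$ holds because $g_i\le D$. Taking $i=2$ shows that the algorithm stops, and the remaining arm must be $x^*$.

(ii) For an executed round $r$, let $p_r=\min\{|S_r|,d\}\ge2$. The span of $S_r$ has dimension at most $p_r\le2(p_r-1)$. By Theorem 5, the round uses at most $2(p_r-1)(n_r+1)$ pulls, where

$$n_r=\frac{32\,\kappa^2\,4^r}{D^2}\ln\frac{4Nr^2}{\delta}.$$

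Charge $2(n_r+1)$ pulls to each of the indices $i=2,\dots,p_r$. By (5), index $i$ is charged only in rounds $r\le R_i$, so the total is at most

$$2\sum_{i=2}^d\ \sum_{1\le r\le R_i}(n_r+1).$$

Now $\sum_{1\le r\le R_i}4^r\le\frac43\,4^{R_i}=\frac{16}3D^2/g_i^2$ and $32\cdot\frac{16}3<171$, which gives (4). □

**Corollary 7.** *For $0<D\le\sqrt{c_0}$, the bound (4) is*

$$O\left(\sum_{i=2}^d\frac{c_0}{g_i^2}\left(\ln\delta^{-1}+\ln N+\ln\ln\frac D{g_i}\right)\right)$$

*with an absolute implied constant. In particular, $\mathrm{DetElim}(\mathcal X,\delta,1)$ achieves (1).*

*Proof.* Since $D/g_i\ge1$, we have $R_i\le2D/g_i\le2D^2/g_i^2\le2c_0/g_i^2$. Moreover, $\kappa^2\le c_0$ and $\ln R_i=O(1+\ln\ln(D/g_i))$. Additive constants are absorbed by $\ln N\ge\ln2$. The terms $\ln\ln\Delta_i^{-1}$ in (1) presuppose $\Delta_i<1$, and then $D=1$ gives $g_i=\Delta_i$. □

**Remark 1.** Larger gaps are covered as well. With $D=1$, they enter (1) capped at $1$. With $D=2L$, no gap is capped, because $\Delta_i\le2L$. We then get (1) on every instance, with the double logarithm in its scale-invariant form $\ln\ln(2L/\Delta_i)$.

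**Remark 2.** Bounding each summand by the first gives $O\big(c_0d\,\Delta_2^{-2}(\ln\delta^{-1}+\ln N+\ln\ln\Delta_2^{-1})\big)$. This is the other headline bound of Tao et al. (2018, Corollaries 18 and 21).

### 4.3. A Polynomial-time Algorithm

The proof of (1) is complete, and this subsection concerns only running time. Lemma 4 uses just two local moves, so local search can replace exact maximization. The initialization and the counting of moves follow the usual analysis of exchange methods (Bhaskara et al., 2023; Osinsky & Kozyrev, 2026).

**Lemma 8.** *In the setting of Section 3.1, $O(Nd^3\ln d)$ arithmetic operations suffice to find a list of at most $3k$ arms in $S$ with $\tau(x)\le1$ for all $x\in S$.*

*Proof.* Start from the basis $B_0=(b_1,\dots,b_k)$, where $b_j$ is an arm of $S$ farthest from $\operatorname{span}(b_1,\dots,b_{j-1})$, at distance $h_j>0$. As long as possible, append an arm with $\tau(x)>1$ or delete an entry with $\tau(y_j)<1/3$. When no move remains, $\tau\le1$ on $S$ and $k=\sum_j\tau(y_j)\ge m/3$, as required.

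By Proposition 3, an addition multiplies $\Phi_2$ by more than $4/3$, and a deletion multiplies it by more than $1$. Thus $A_B$ stays invertible. In particular $m\ge k$ throughout, so there are no more deletions than additions.

Let $q_1,\dots,q_k$ be the Gram–Schmidt orthonormalization of $B_0$. The choice of $b_j$ gives $|q_j^{\mathrm T}x|\le h_j$ for all $x\in S$. The determinant of a positive definite matrix is at most the product of its diagonal entries (Hadamard's inequality), so

$$\det A_B\le\prod_{j=1}^k q_j^{\mathrm T}A_Bq_j\le m^k\prod_{j=1}^kh_j^2=m^k\det A_{B_0}.$$

Since $(3/2)^m\ge e^{m/3}\ge(m/(3k))^k$, it follows that

$$\Phi_2(B)/\Phi_2(B_0)\le m^k(2/3)^{m-k}\le(5k)^k.$$

Hence there are $O(k\ln(5k))$ moves. The initialization and each move take $O(Nd^2)$ operations. □

Repeating this list $\lceil n\rceil$ times gives $\tau\le1/n$ on $S$ with at most $3k(n+1)$ pulls. If Algorithm 1 uses the repeated list, Theorems 5 and 6 hold with their sample bounds multiplied by $3$.

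## 5. Conclusion

The bound of Tao et al. (2018) follows from least squares and plain elimination once the pulls are chosen by a penalized determinant. The two optimality conditions give the two estimates that the analysis needs, one for the variance and one for the number of pulls.

The argument controls the largest variance over the surviving arms. The finer instance-dependent bounds of Fiez et al. (2019) require designs tailored to differences of arms, and we do not know an equally short construction for those.
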